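\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the infinite volume limit in convex mean field
disordered models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Guerra and Toninelli.
It states that the free energy per site of a Gaussian mean field model
converges, in mean and almost surely, if the mean energy per site is a $C^1$
function of bounded additive order parameters and the covariance per site is
a convex $C^1$ function of bounded additive overlaps, up to errors of order
$1/N$. The terms which obstruct superadditivity are collected into one
deterministic potential. Superadditivity holds when the potential is concave,
and the actual potential is uniformly close to a maximum of finitely many
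concave ones. We also prove the accompanying fluctuation estimate, with a
correction which the errors of order $1/N$ make necessary.
\end{abstract}

\section{Introduction}

Guerra and Toninelli \cite{GT1} showed by interpolation that the averaged
logarithm of the partition function of the Sherrington-Kirkpatrick (SK) model
is superadditive in the size of the system, so that the thermodynamic limit
exists. In \cite{GT2} they obtained the limit for a general class of Gaussian
models with convex covariance, which contains bounded soft and vector spins,
Curie-Weiss interactions and coupled replicas. For these models the
magnetization and the self-overlap may contribute terms of the wrong sign to
the interpolation. The proof in \cite{GT2} therefore follows an idea of
Talagrand and cuts the configuration space into cells, with a mesh depending
on the size. It interpolates on products of cells, turns the resulting bounds
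into almost sure inequalities, and sums these to get convergence along
geometric sequences of sizes. One must then return to the quenched average,
and pass from geometric sequences to all sizes.

The purpose of this paper is to prove the same theorem without these steps.
We subtract half of its variance from the Gaussian exponent, and regard what
is left over as a potential $\Phi$ acting on the magnetization and the
self-overlap. If $\Phi$ is replaced by a concave function, the two-block
argument of \cite{GT1} works on the whole configuration space and for all
sizes. Moreover, $\Phi$ is the upper envelope of the concave functions
$r\mapsto\Phi(z)-\lambda|r-z|$, for $\lambda$ large, and finitely many of
them suffice for any given accuracy. A variance bound then finishes the proof.

The ingredients have earlier sources. Subtracting half of the variance is the
self-overlap correction used by Mourrat and Panchenko \cite{MP} and by Chen
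\cite{C1}. The works closest to our formulation are those of Chen \cite{C2}
and of Chen and Issa \cite{CI}, which also absorb this correction into a
general potential. They start from linear potentials, and reach general ones
through a Hamilton-Jacobi equation or the G\"artner-Ellis theorem. This
identifies the limit, but it needs the limit to be differentiable in the
linear field, which they deduce from the Parisi formula. Starting from concave
potentials removes that need. The use of concave test functions and of their
finite maxima comes from Bryc's approach to large deviations \cite{B}, see
\cite[Sections 4.4 and 6.4]{DZ}. It has a counterpart for directed polymers in
the work of Carmona and Hu \cite{CH}. The use of concentration to exchange a
maximum with the quenched average is standard, see for instance \cite{BK}.
Our contribution is to observe that these ideas together give a direct proof
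of the theorem of \cite{GT2}.

Convergence has recently been proved also for vector spin glasses with
non-convex covariance given by a power series, by Ho \cite{H}; see also
\cite{CHI}. The argument of \cite{H} uses restricted configurations, the
Parisi equation and the Brascamp-Lieb inequality. We treat only the convex
case, and use no result of spin glass theory.

Section 2 fixes the notation. Section 3 gives the hypotheses, the theorem and
the examples. The proof is in Section 4, and Section 5 contains some closing
comments.

\section{Basic definitions}

A configuration of $N$ spins is a point $\sigma\in{\cal S}^N$, where
${\cal S}\subset\mathbb R^n$ carries a finite nonzero {\sl a priori} measure
$\nu$. Normalizing $\nu$ only shifts the free energy by a constant, so we take
it to be a probability measure, and write $\nu_N=\nu^{\otimes N}$. The
Hamiltonian $H_N(\sigma,J)$ is a jointly measurable function of the
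configuration and of the disorder $J$. Probability and expectation with
respect to the disorder are denoted by $P$ and $E$. At inverse temperature
$\beta>0$, the partition function and the quenched free energy per site are
\[
Z_N=\int e^{-\beta H_N(\sigma,J)}\,d\nu_N(\sigma),\qquad
F_N(\beta)=-\frac1{N\beta}E\ln Z_N .
\]

\section{The existence of the thermodynamic limit}

Let $H_N$ be a Gaussian field, with mean $b_N(\sigma)$ and covariance
$c_N(\sigma,\sigma')$. The hypotheses are those of \cite{GT2}, in vector
notation. There are $C^1$ functions $f,g$ on $\mathbb R^k$, with $f$ convex,
and a constant $C>0$ such that, for all $N,\sigma,\sigma'$,
\begin{equation}\label{moments}
|b_N(\sigma)-Ng(m_N(\sigma))|\le C,\qquad
|c_N(\sigma,\sigma')-Nf(Q_N(\sigma,\sigma'))|\le C .
\end{equation}
The order parameters $m_N$ and $Q_N$ are measurable, take values in
$\mathbb R^k$, and satisfy
\begin{equation}\label{bounded}
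m_N(\sigma),\ Q_N(\sigma,\sigma)\in[-M,M]^k
\end{equation}
for some constant $M$. They are also additive: if $\sigma=(\rho,\tau)$ and
$\sigma'=(\rho',\tau')$ are split into blocks of sizes $N_1$ and $N_2$, with
$N_1+N_2=N$, then
\begin{equation}\label{additive}
\begin{split}
Nm_N(\sigma)&=N_1m_{N_1}(\rho)+N_2m_{N_2}(\tau),\\
NQ_N(\sigma,\sigma')&=N_1Q_{N_1}(\rho,\rho')+N_2Q_{N_2}(\tau,\tau').
\end{split}
\end{equation}
We denote by $L$ the maximum of $|f|$ on $[-M,M]^k$.

\begin{theorem}[Guerra and Toninelli \cite{GT2}]
Under the conditions \eqref{moments}--\eqref{additive}, there is a finite
nonrandom number $F(\beta)$ such that
\begin{equation}\label{limit}
\lim_{N\to\infty}F_N(\beta)=F(\beta),\qquad
\lim_{N\to\infty}-\frac1{N\beta}\ln Z_N=F(\beta)\quad\mbox{almost surely}.
\end{equation}
For all $N$ and all $u>0$, the estimate
\begin{equation}\label{fluct}
P\left(\left|-\frac1{N\beta}\ln Z_N-F_N(\beta)\right|\ge u\right)
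\le2\exp\left(-\frac{Nu^2}{2\ell}\right)
\end{equation}
holds with $\ell=L+C/N$. If $L>0$, it also holds with $\ell=L$, for each $u>0$
as soon as $N$ is large enough, and for all $N$ and $u>0$ when
$c_N(\sigma,\sigma)\le NL$ for all $N,\sigma$.
\end{theorem}

{\bf Remark.} In \cite{GT2}, the estimate \eqref{fluct} is stated with
$\ell=L$ and no restriction, the remainder in the covariance being dropped in
its proof. Some restriction is necessary. Take $H_N=\sqrt{N+1}\,J$, with $J$ a
single standard Gaussian variable, so that $g=0$, $f=1$ and $L=1$. The free
energy per site is Gaussian with variance $(N+1)/N^2>1/N$. Hence, for every
$N$, the estimate with $\ell=1$ fails for large $u$.

\medskip

The four examples of \cite{GT2} are all of the form
\[
H_N(\sigma,J)=-\frac1{\sqrt N}\sum_{i<j}J_{ij}\,\sigma_i\cdot\sigma_j
+Ng(m_N(\sigma)).
\]
Here $\cal S$ is bounded, the $J_{ij}$ are independent standard Gaussian
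variables, and $m_N$ lists the averages $N^{-1}\sum_i\sigma_i^a$ and
$N^{-1}\sum_i\sigma_i^a\sigma_i^b$, for $1\le a,b\le n$. For $n=1$ one gets
the SK model with soft spins, with or without a Curie-Weiss term. For $n>1$
one gets Heisenberg spins, or $n$ replicas coupled through their overlaps. With
$q^{ab}=N^{-1}\sum_i\sigma_i^a\sigma_i'^{\,b}$, the covariance is
\[
c_N(\sigma,\sigma')=\frac N2\sum_{a,b}(q^{ab})^2
-\frac1{2N}\sum_i|\sigma_i|^2|\sigma_i'|^2 .
\]
Thus the hypotheses hold, with $Q_N=(q^{ab})$ completed by zero components.
The remainder is not positive, so in these examples \eqref{fluct} holds with
$\ell=L$ for all $N$ and $u$.

\section{Proof of Theorem 1}

We begin with two classical facts about Gaussian fields. The first, together
with its proof by a covariance identity, is a case of the concentration
inequality of Bobkov, G\"otze and Houdr\'e \cite{BGH}. The second is a case of
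Kahane's comparison inequality \cite{K}, and is the form in which we use the
interpolation of \cite{GT1}. We derive both from one formula.

\begin{lemma}
Let $\mu$ be a finite nonzero measure on a space $T$. For a jointly measurable
centered Gaussian field $X$ on $T$, with bounded variance, put
\[
\hat X(\sigma)=X(\sigma)-\tfrac12EX(\sigma)^2,\qquad
W(X)=\ln\int e^{\hat X}\,d\mu .
\]
{\rm(a)} If $EX(\sigma)^2\le v$ for all $\sigma$, with $v>0$, then
$D=W(X)-EW(X)$ satisfies
\[
ED^2\le v,\qquad P(|D|\ge a)\le\frac{\sqrt v}a\,e^{-a^2/(2v)}\quad(a>0).
\]
{\rm(b)} If $Y$ is another such field, and
$EX(\sigma)X(\sigma')\le EY(\sigma)Y(\sigma')+2\kappa$ for all
$\sigma,\sigma'$, then $EW(X)\ge EW(Y)-\kappa$.
\end{lemma}

\begin{proof}
Let $U^t$, $0\le t\le1$, be a Gaussian vector whose mean $\gamma^t$ and
covariance $\Gamma^t$ are affine in $t$. It can be realized as
$\gamma^t+\sqrt t\,V^1+\sqrt{1-t}\,V^0$, with $V^0,V^1$ independent, centered
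and Gaussian. If $G$ is smooth, with second derivatives of polynomial growth,
Gaussian integration by parts gives
\begin{equation}\label{interp}
\frac d{dt}EG(U^t)=\sum_i\dot\gamma_i\,E\partial_iG(U^t)
+\frac12\sum_{i,j}\dot\Gamma_{ij}\,E\partial_i\partial_jG(U^t).
\end{equation}

Suppose first that $T$ is finite, and let $A$ and $B$ be the covariance
matrices of $X$ and $Y$. Put $\Psi(x)=\ln\sum_i\mu_ie^{x_i}$, so that
$W(X)=\Psi(\hat X)$. The derivatives $p_i=\partial_i\Psi$ form a probability
vector, and $\partial_i\partial_j\Psi=\delta_{ij}p_i-p_ip_j$.

For (a), let $w=EW(X)$, and let $h$ be smooth and nondecreasing, with $h'$ and
$h''$ bounded. Apply \eqref{interp} to $G(x,y)=(\Psi(x)-w)\,h(\Psi(y)-w)$,
with $U^t=(x^t,y^t)$ going from a pair of independent copies of $\hat X$ to
$(\hat X,\hat X)$. Only the covariance between $x^t$ and $y^t$ varies, and it
equals $tA$. Since $EG(U^0)=0$, $A_{ij}\le v$, and $y^t$ has the law of
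$\hat X$,
\begin{equation}\label{stein}
E[Dh(D)]=\int_0^1E\Bigl[h'(\Psi(y^t)-w)\sum_{i,j}A_{ij}\,p_i(x^t)p_j(y^t)
\Bigr]dt\le v\,Eh'(D).
\end{equation}
The choice $h(z)=z$ gives $ED^2\le v$. Next take
$h(z)=\exp(\min(z_+,a)^2/(2v))$, for which $vh'(z)=zh(z){\bf1}_{(0,a)}(z)$.
This choice is justified by multiplying $h'$ by smooth cutoffs increasing to
${\bf1}_{(0,a)}$. The contributions of $\{0<D<a\}$ to the two sides of
\eqref{stein} cancel, and what remains gives
\[
a\,e^{a^2/(2v)}P(D\ge a)\le ED_- ,
\]
where $z_\pm=\max(\pm z,0)$. Using $-h(-z)$ instead, we get the same bound for
$P(D\le-a)$, with $ED_+$ on the right. We add the two and use
$E|D|\le\sqrt v$.

For (b), apply \eqref{interp} to $G=\Psi$, with $U^t$ going from $\hat Y$ to
$\hat X$. Now $\dot\Gamma=A-B$ and $\dot\gamma_i=-\dot\Gamma_{ii}/2$, so the
terms linear in $p$ cancel:
\[
\frac d{dt}E\Psi(U^t)
=-\frac12\sum_{i,j}(A_{ij}-B_{ij})\,E[p_i(U^t)p_j(U^t)]\ge-\kappa .
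\]

For general $T$, normalize $\mu$, sample independent points $s_1,s_2,\ldots$
from it, and put $W^{(d)}=\ln\bigl(d^{-1}\sum_{i\le d}e^{\hat X(s_i)}\bigr)$.
By the law of large numbers and Fubini's theorem, we can fix the sequence
$(s_i)$ so that $W^{(d)}\to W(X)$ almost surely, and likewise for $Y$. If $v$
bounds the variance, then $Ee^{W^{(d)}}=1$ and, by Jensen's inequality,
$Ee^{-W^{(d)}}\le e^v$. Hence the convergence also holds in $L^2$, and (a) and
(b) pass to the limit.
\end{proof}

{\bf Fluctuations.} Let $X_N=-\beta(H_N-b_N)$. Then $\ln Z_N=W(X_N)$ for the
measure
\[
d\mu=\exp\bigl(-\beta b_N(\sigma)+\tfrac12\beta^2c_N(\sigma,\sigma)\bigr)
\,d\nu_N .
\]
Suppose that $\ell>0$ and $c_N(\sigma,\sigma)\le N\ell$ for all $\sigma$; this
is always true for $\ell=L+C/N$. By Lemma 1(a), with $v=\beta^2N\ell$ and
$a=N\beta u$, the probability in \eqref{fluct} is at most
\begin{equation}\label{sharp}
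\sqrt{\frac{\ell}{Nu^2}}\,\exp\left(-\frac{Nu^2}{2\ell}\right).
\end{equation}
This gives \eqref{fluct} if the square root is at most $2$. Otherwise the
right side of \eqref{fluct} exceeds $2e^{-1/8}>1$, and there is nothing to
prove. Finally, for $L>0$ and $\ell=L+C/N$, the exponential in \eqref{sharp}
is at most $e^{Cu^2/(2L^2)}e^{-Nu^2/(2L)}$, while the square root tends to
zero for fixed $u$. This proves all the statements about \eqref{fluct}.

\medskip

We come to the existence of the limit. The vector
$R_N(\sigma)=(m_N(\sigma),Q_N(\sigma,\sigma))$ lies in the cube
$K=[-M,M]^{2k}$. For a continuous potential $\phi$ on $K$, define
\[
W_N(\phi)=\ln\int\exp\bigl(\hat X_N(\sigma)+N\phi(R_N(\sigma))\bigr)
\,d\nu_N(\sigma).
\]
This is $W(X_N)$ for $d\mu=e^{N\phi(R_N)}d\nu_N$. The original model
corresponds to $\Phi(m,q)=-\beta g(m)+\frac12\beta^2f(q)$, since
\eqref{moments} gives
\begin{equation}\label{original}
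|\ln Z_N-W_N(\Phi)|\le(\beta+\beta^2/2)\,C .
\end{equation}

{\bf Concave potentials.} Let $\phi$ be continuous and concave, and split the
system as in \eqref{additive}. By the convexity of $f$ and the concavity of
$\phi$,
\begin{align}
c_N(\sigma,\sigma')&\le c_{N_1}(\rho,\rho')+c_{N_2}(\tau,\tau')+3C,
\label{convex}\\
N\phi(R_N(\sigma))&\ge N_1\phi(R_{N_1}(\rho))+N_2\phi(R_{N_2}(\tau)).
\label{concave}
\end{align}
Let $Y(\sigma)$ be the sum of independent copies of the fields $X_{N_1}(\rho)$
and $X_{N_2}(\tau)$, and put $\kappa=3\beta^2C/2$. Then
\[
EW_N(\phi)\ge E\ln\int e^{\hat Y+N\phi(R_N)}\,d\nu_N-\kappa
\ge EW_{N_1}(\phi)+EW_{N_2}(\phi)-\kappa .
\]
The first inequality is Lemma 1(b), which applies by \eqref{convex}. The
second follows on inserting \eqref{concave}, after which the integral
factorizes. So $EW_N(\phi)-\kappa$ is superadditive. Jensen's inequality gives
$EW_N(\phi)\le N\max\phi$, and by Fekete's lemma the limit
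\[
\alpha(\phi)=\lim_{N\to\infty}\frac1NEW_N(\phi)
\]
exists and is finite.

\medskip

{\bf The potential $\Phi$.} Let $\lambda$ be a Lipschitz constant for $\Phi$
on $K$. Given $\varepsilon>0$, choose $z_1,\ldots,z_s\in K$ such that every
point of $K$ is within $\varepsilon$ of one of them. The functions
\[
\phi_j(r)=\Phi(z_j)-\lambda|r-z_j|
\]
are concave, and $\max_j\phi_j\le\Phi\le\max_j\phi_j+2\lambda\varepsilon$.
Since $e^{N\max_j\phi_j}\le\sum_je^{N\phi_j}$, it follows that
\[
\max_jW_N(\phi_j)\le W_N(\Phi)\le\max_jW_N(\phi_j)+\ln s+2\lambda\varepsilon N.
\]
By the variance bound in Lemma 1(a),
\[
E\max_jW_N(\phi_j)\le\max_jEW_N(\phi_j)+s\beta\sqrt{NL+C}.
\]
As $s$ does not depend on $N$, we conclude that
\[
\max_j\alpha(\phi_j)\le\liminf_{N\to\infty}\frac{EW_N(\Phi)}N
\le\limsup_{N\to\infty}\frac{EW_N(\Phi)}N
\le\max_j\alpha(\phi_j)+2\lambda\varepsilon .
\]
Since $\varepsilon$ is arbitrary, $EW_N(\Phi)/N$ has a finite limit, and by
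\eqref{original} so does $F_N(\beta)$. For each $u>0$, the bound \eqref{fluct}
with $\ell=L+C/N$ is summable in $N$. The Borel-Cantelli lemma therefore gives
the almost sure statement in \eqref{limit}. \hfill$\Box$

\section{Conclusions}

The generalized models of \cite{GT2} can be handled by the same two-block
superadditivity as the SK model, applied to concave minorants of the
potential. The proof also expresses the limit as
\[
-\beta F(\beta)=\sup\{\alpha(\phi):\ \phi\mbox{ continuous and concave on }K,
\ \phi\le\Phi\}.
\]
Differentiability of $f$ and $g$ was used only to make $\Phi$ Lipschitz. Since
$|W_N(\phi)-W_N(\psi)|\le N\max|\phi-\psi|$, and Lipschitz functions are dense
among the continuous functions on $K$, Theorem 1 remains true for continuous
$g$ and continuous convex $f$. The convexity of $f$ enters only in
\eqref{convex}, and the present method does not remove it.

\end{document}
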